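# Almost Fully eXplainable AI (XAI) May Move Prices a Lot: A Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regulators increasingly ask firms to explain their AI decisions, and any audit of explanations must tolerate some shortfall. We ask how much a small tolerance can matter in a price-setting oligopoly. Explanations may vary across customers in any way, provided that each firm withholds a value of at most $\varepsilon$ on average. We assume that the fully explained market has a unique, nondegenerate equilibrium and a positive density of marginal customers. We prove that the attainable changes in mean prices, over all such policies and all mixed equilibria, converge to an explicit ellipsoid after division by $\varepsilon^{1/3}$. In every such market, some policy with a unique equilibrium gives higher total welfare than full explanations and makes every buyer better off. A per-customer guarantee changes the exponent to $1/2$. When firms also choose quality, the two exponents fall to $1/6$ and $1/4$, under further regularity and complementarity conditions.

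## 1. Introduction

Should firms be required to explain their AI decisions in full? Mohammadi, Malik, Derdenger and Srinivasan (2022), henceforth MMDS, argue that such a mandate may backfire, because explanations change how firms compete. Their analysis uses two firms, uniform tastes and two configurations of XAI methods. It leaves a policy-maker with two questions. Is the failure of full explanations special to that model? And what does a required XAI *level* guarantee when the *method*, which decides who is well served, can be anything?

We answer both questions for standards close to full explanation. We keep the premise of MMDS that a missing explanation lowers a customer's utility, and call this loss *opacity*. We allow any number of asymmetric firms and any assignment of opacity to customers. Explanation policies are public and are set before firms post uniform prices. Our standing assumptions are that the fully explained market has a unique, nondegenerate equilibrium and a positive density of marginal customers. Logit demand is an example.

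Our main result is that **an average opacity of $\varepsilon$ can move prices by order $\varepsilon^{1/3}$, and by no more**. We find the exact limiting set of attainable prices, and with it the exact leading constant for consumers' best and worst cases. The effect is large. In the MMDS duopoly at fixed qualities, an opacity of one ten-thousandth of the quality gap supports equilibria with prices 8–13% lower, or 8–13% higher.

The freedom to choose the method can help or hurt. Under our assumptions, **full explanations are never optimal for consumers or for total welfare** if the policy-maker can choose who receives less. But when prices are strategic complements with stable best responses, **each firm can use the same tolerance on its own to raise every price**.

We then compare standards. An audit of buyers alone can fail even at zero tolerance. A guarantee to each customer limits the effect to order $\varepsilon^{1/2}$. With smooth demand, **making explanations independent of willingness to pay limits it to order $\varepsilon$**. Finally, we add the quality stage of MMDS. If that stage is also regular and prices are complements, an average tolerance of $\varepsilon$ can shift investment by order $\varepsilon^{1/6}$.

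## 2. Background

### 2.1. XAI Standards

MMDS distinguish the level of XAI from its method. They observe that two methods of the same level can serve different customers well. They also introduce *vertical XAI fairness*, under which the explanation a customer receives does not depend on her taste for quality. In their model, the opacity of each firm's offer is independent of that taste by construction. A firm with customer data need not respect this independence, and an audit of the average level does not enforce it.

### 2.2. Literature

The closest work designs demand in order to influence prices. Roesler and Szentes (2017) and Condorelli and Szentes (2020) use iso-profit demand curves to deter a monopolist's deviations. Armstrong and Zhou (2022) do so in duopoly. We borrow this device, and the two bounding curves in Appendix A7 are of the kind Armstrong and Zhou introduced.

Li (2026) shows that hiding products from some consumers can benefit every consumer type in expectation, and in duopoly can also raise welfare. He treats monopoly and symmetric pure equilibria of symmetric duopoly. This is the closest predecessor of our Theorem 2, which uses a different instrument and obtains an ex post improvement, for any number of asymmetric firms, in a unique equilibrium. Lee and Li (2026) find the consumer-optimal search design for many symmetric firms and symmetric pure equilibria.

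Those papers solve global design problems with no limit on the size of the intervention. Our question is local: what can an intervention of size $\varepsilon$ do? The starting intuition is that of Akerlof and Yellen (1985), that second-order private losses allow first-order changes in outcomes. To our knowledge, the limiting ellipsoid, the matching bound for mixed equilibria and the comparison of exponents are new.

## 3. Theoretical Model

There are $n\ge2$ firms and a unit mass of customers. Firm $i$ has marginal cost $c_i\ge0$ and posts a price $p_i\in[c_i,\bar p]$. A customer values the fully explained products at $v\in\mathbb R^n$, where $v$ has finite mean. She buys at most one product. Her utility is zero if she buys none, and

$$u_i=v_i-m_i-p_i \tag{3.1}$$

if she buys from firm $i$. Here $m_i\ge0$ is the opacity of firm $i$'s offer to her. Ties are broken by any fixed measurable rule.

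An **XAI policy** is a joint distribution of $(v,m)$ with the given distribution of $v$. Full explanations correspond to $m=0$. MMDS take $v_i=V+\theta q_i$ and $m_i=t(1-\xi_i)|x-e_i|$ in a *covered* market, meaning one where everybody buys. The policies we construct have uniformly small $m$. They are therefore feasible whenever a full explanation is worth at least a fixed positive amount to each customer.

### 3.1. Market Structure

Under full explanations, write $D_i(p)$ for demand, $\pi_i(p)=(p_i-c_i)D_i(p)$ for profit and $CS(p)$ for consumer surplus. Demand under a policy is $D_i^m(p)$.

Call a game with continuous payoffs $\pi_i$ on a product of compact intervals **regular** if:

- it has exactly one Nash equilibrium, counting mixed ones, and this is a pure interior point $p^*$;
- $p_i^*$ is the only best response to $p_{-i}^*$;
- payoffs are $C^2$ near $p^*$, and the matrix $J_{ij}=\partial_j\partial_i\pi_i(p^*)$ is invertible with negative diagonal.

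**Assumption 1.** Under full explanations, ties have probability zero at every price vector, and the pricing game is regular.

**Assumption 2.** The values $v$ have a density bounded away from zero in a neighborhood of the point $v=p^*$.

Assumption 2 provides customers who are nearly indifferent between any two options, including not buying. Define

$$d=D(p^*),\quad \mu_i=p_i^*-c_i,\quad a_i=-J_{ii},\quad k_i=\frac{a_i}{2\mu_i},\quad R_{ij}=\frac{J_{ij}}{J_{ii}} .$$

The matrix $B=I-R$ contains the slopes of the best responses. We say that **prices are complements** if $B$ has positive off-diagonal entries and spectral radius below one. In that case $R^{-1}=\sum_{l\ge0}B^l$ has positive entries. We use this condition only where stated.

Logit demand with large $\bar p$ satisfies all of these conditions. Uniqueness follows from Milgrom and Roberts (1990). With unit scale, $k_i=d_i(1-d_i)/2$ and $B_{ij}=d_id_j/(1-d_i)$ for $j\ne i$.

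### 3.2. The Policy-Maker's Standards

A policy meets the **average standard** $\varepsilon$ if $\mathbb E\,m_i\le\varepsilon$ for every firm. The average is over all potential customers. It meets the **individual standard** $\varepsilon$ if $m_i\le\varepsilon$ for every firm and customer.

### 3.3. The Game

The policy is announced first. Firms then choose prices simultaneously, possibly at random, and customers buy. We write $P$ for the random vector of equilibrium prices. Quality is fixed until Section 6.2. All asymptotic statements refer to $\varepsilon\to0$ in a fixed market.

## 4. Regulated XAI

### 4.1. What an Average Standard Permits

Let $Z(\varepsilon)$ be the set of vectors $(\mathbb EP-p^*)/\varepsilon^{1/3}$, over all policies that meet the average standard and all their equilibria. Put

$$\gamma_i=\left(\tfrac34\right)^{2/3}k_i^{1/3},\qquad \Gamma=\sum_i\gamma_i,\qquad \mathcal E=\Big\{z\in\mathbb R^n:\ \sum_i k_i\,(Rz)_i^2\le\Gamma\Big\}.$$

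**Theorem 1. The Cube-Root Law**

Under Assumptions 1 and 2:

(a) $Z(\varepsilon)$ converges to the ellipsoid $\mathcal E$ in Hausdorff distance. Each interior point of $\mathcal E$ is attained by a pure equilibrium for all small $\varepsilon$.

(b) The supremum and infimum of the equilibrium change in consumer surplus are $\pm(\Lambda+o(1))\,\varepsilon^{1/3}$, where

$$\Lambda=\Big(\Gamma\sum_i \frac{(R^{-\top}d)_i^2}{k_i}\Big)^{1/2}.$$

The outer bounds in (a) and (b) need only Assumption 1, and they also hold in covered markets.

The proof is in Appendices A2 and A3. The intuition is as follows. A firm whose price is $\delta$ away from its best response forgoes a profit of order $\delta^2$. To remove the temptation to deviate, its demand must be lowered by order $\delta^2$ over a price range of length $\delta$. Average opacity is the area removed from under the demand curve, which is of order $\delta^3$.

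The constraint is a single sum because opacity at one firm can hand customers to another at negligible cost. Firms can thus pool their tolerances. What opacity cannot do is create a purchase, and this fact bounds every mixed equilibrium.

For example, in a unit-scale logit duopoly where each firm serves a third of the customers, the largest common price change is about $2.27\,\varepsilon^{1/3}$.

### 4.2. Full Explanations Are Dominated

The extreme policies in Theorem 1 may have several equilibria. At the cost of a constant factor, this ambiguity can be removed.

**Theorem 2.**

Under Assumptions 1 and 2, for every small $\varepsilon$ some policy meets the average standard and has a unique equilibrium with these properties:

- Every price falls by $\Theta(\varepsilon^{1/3})$, while every customer's opacity is $O(\varepsilon^{2/3})$.
- No customer is worse off than under full explanations, and everyone who would have bought is strictly better off.
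- Total welfare rises by $\Theta(\varepsilon^{1/3})$.

The policy is simple (Appendix A4). Each firm gives a slightly worse explanation to one small group of nearly indifferent customers. This makes demand more elastic at the margin, and the resulting price cut more than compensates even that group.

### 4.3. The MMDS Duopoly

The cube root also appears in the covered market of MMDS, where Assumption 2 does not apply. Measure money in units of the quality gap. Then $v_1-v_2$ is uniform on $[0,1]$, costs are zero, and $p^*=(2/3,1/3)$. Take $\bar p\ge1$.

**Proposition 1.**

For $\lambda\in[1/2,3/2]$, let $s_1=(1+\lambda)/(1+2\lambda)$ and $s_2=1-s_1$. Some policy has the equilibrium $p=(\lambda s_1,\lambda s_2)$, with

$$\mathbb E\,m_i=s_i^2\left|\frac{1-\lambda^2}{2}+\lambda\ln\lambda\right|,\qquad m_i\le s_i\big(1-\sqrt\lambda\big)^2 .$$

The proof is in Appendix A7. Near $\lambda=1$, average opacity is about $s_i^2|1-\lambda|^3/6$. At $\lambda=0.9$, prices fall by 8.4% and 13.2%. Every customer saves more than $0.04$ and loses less than $0.002$ to opacity. At $\lambda=1.1$, prices rise by 8.3% and 13.4%. In both cases $\mathbb E\,m_1+\mathbb E\,m_2<10^{-4}$.

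## 5. Regulatory Insights

Suppose that the policy-maker cannot choose the method and wants the market to stay close to its fully explained outcome. Define the **exposure** of a class of policies as the supremum of the absolute change in consumer surplus, over the class and its equilibria.

The policies above use precise knowledge of customers' values. To describe less precise data, call a policy **$\nu$-coarse** if $m$ is a function of a signal $S$ about the customer with the following property. Given $S$, full-explanation demand is $C^2$ with second partial derivatives bounded by $\nu^{-2}$. Informally, the signal leaves values uncertain on the scale $\nu$. Call a policy **taste-blind** if $m$ is independent of $v$.

**Theorem 3.**

Let Assumptions 1 and 2 hold.

(a) If prices are complements, some policy has a pure equilibrium in which every buyer receives a full explanation and every price exceeds its full-explanation level.

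(b) The exposure of the individual standard is $\Theta(\varepsilon^{1/2})$.

Suppose also that $D$ has bounded continuous second derivatives on $\mathbb R^n$.

(c) Among $\nu$-coarse policies, the exposure of the average standard is $\Theta\big(\min\{\varepsilon^{1/3},\,\varepsilon/\nu^2\}\big)$, uniformly for small $\varepsilon$ and $\nu$.

(d) Among taste-blind policies, it is $O(\varepsilon)$.

The proof is in Appendix A5. Part (a) shows why an audit must include people who did not buy. Poor explanations for them make price cuts unrewarding, and no buyer has anything to report. Part (c) shows that a fixed standard weakens as customer data improve. The cube root is reached once $\nu$ is of order $\varepsilon^{1/3}$, so exact knowledge of values is not needed.

Part (d) gives XAI fairness a role in competition policy. Taste-blindness is a version of vertical fairness applied to offers. It keeps the market effect of a shortfall proportional to the shortfall itself. It also rules out gains of the size found in Theorem 2.

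## 6. Firms' Choices of XAI and Quality

### 6.1. Unregulated XAI

Suppose that each firm chooses its own opacity before prices are set.

**Proposition 2.**

Let Assumptions 1 and 2 hold and let prices be complements. If its rivals explain fully, any one firm has a policy that meets the average standard and has a unique equilibrium with the following property. All prices and all profits rise by $\Theta(\varepsilon^{1/3})$, and consumer surplus falls by the same order.

Hence full explanation by all firms is not an equilibrium, either without regulation or under any positive average tolerance. This holds although explanations cost nothing. The motive is the commitment to soft pricing described by Fudenberg and Tirole (1984). The proof is in Appendix A4.

### 6.2. Endogenous Quality

Now let $v_i=V_i+\theta q_i$. A policy is a joint distribution of $(V,\theta,m)$. As in MMDS, it is fixed first. Firms then choose qualities $q_i\in[0,\bar q]$ at cost $C_i(q_i)$, and finally prices.

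**Assumption 3.** The pair $(V,\theta)$ has a continuous positive density on $\mathbb R^n\times[0,1]$, and $D(p,q)$ and the $C_i$ are $C^3$. Under full explanations:

- each $q$ leads to a unique price equilibrium $p^*(q)$, which is pure;
- the quality game with payoffs $\Pi_i(q)=\pi_i(p^*(q),q)-C_i(q_i)$ is regular, with equilibrium $q^*$;
- at $q^*$, Assumption 1 holds and prices are complements.

**Theorem 4. The Sixth-Root Law**

Let Assumption 3 hold and consider the average standard.

(a) In every subgame perfect equilibrium, the qualities $Q$ satisfy $\mathbb E|Q-q^*|=O(\varepsilon^{1/6})$, and consumer surplus changes by $O(\varepsilon^{1/6})$.

(b) There is $c>0$ such that, for small $\varepsilon$, every $q^\circ$ with $|q^\circ-q^*|\le c\,\varepsilon^{1/6}$ is chosen in a subgame perfect equilibrium of some compliant policy. If $CS(p^*(q),q)$ has nonzero gradient at $q^*$, consumer surplus can therefore move by $\Theta(\varepsilon^{1/6})$ in either direction.

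Under the individual standard, the same statements hold with exponent $1/4$.

The envelope argument now applies twice (Appendix A6). A policy can offer a price premium of order $\delta$ that is available only near a target quality. A firm will move its quality by order $\sqrt\delta$ to collect it.

## 7. Conclusion

Table 1 collects the rates.

Table 1. Exposure of consumer surplus, under the hypotheses of Theorems 1, 3 and 4

| Standard | Fixed quality | Endogenous quality |
|---|---|---|
| Average | $(\Lambda+o(1))\,\varepsilon^{1/3}$ | $\Theta(\varepsilon^{1/6})$ |
| Individual | $\Theta(\varepsilon^{1/2})$ | $\Theta(\varepsilon^{1/4})$ |
| Average and taste-blind | $O(\varepsilon)$ | not studied |

Near full explanation, **who bears the shortfall can matter far more than its direct cost**. A policy-maker who controls the assignment can improve on full explanations for every buyer. A policy-maker who checks only the average level leaves the same instrument to the firms.

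## 8. Suggestions for Future Work

Apart from Proposition 1, our results are local, and they rely on public commitment and uniform prices. We have not found the leading constants in Theorems 3 and 4. We have also not solved the game in which all firms choose methods at once. Theorem 1 bounds its outcomes under the average standard and Proposition 2 excludes full explanation, but which outcome firms select remains open.

# Appendix: Proofs

We argue along arbitrary sequences of tolerances, policies and equilibria, so the resulting bounds are uniform. Vectors carry the maximum norm. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_i$ for the $i$th unit vector. Unsubscripted $c$ and $C$ are positive constants.

## A1. Two Lemmas

**Lemma 1.** Under Assumption 1, for every policy, price vector $p$ and $s>0$:

(a) $D_i(p+s\mathbf 1_i)-\Pr(m_i>s)\le D_i^m(p)\le D_i(p-s\mathbf 1_i)+\Pr(\max_jm_j>s)$;

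(b) $\sum_iD_i^m(p)\le\sum_iD_i(p)$;

(c) $\int\big(D_i(x,p_{-i})-D_i^m(x,p_{-i})\big)^+dx\le\mathbb E\,m_i$.

*Proof.* Under full explanations, a customer's reservation price for firm $i$ is $w_i=v_i-\max\{0,\max_{j\ne i}(v_j-p_j)\}$, which has no atoms. Under the policy it lies in $[w_i-m_i,\;w_i+\max_jm_j]$. This gives (a). It also bounds the integrand in (c) by $\Pr(w_i-m_i\le x\le w_i)$, whose integral is $\mathbb E\,m_i$.

A customer who buys under the policy has $v_i\ge p_i$ for some $i$, which gives (b). In a covered market, omit the $0$ from $w_i$; then (b) is an equality. ■

Demand $D$ is continuous because ties are null. By (a) and Markov's inequality, $D^m\to D$ uniformly on the price box whenever average opacity tends to zero.

**Lemma 2.** Let the payoffs of a sequence of games converge uniformly to the payoffs $\pi_i$ of a regular game.

(a) The supports of their equilibria $P$ shrink to $p^*$. Against any rival strategies converging to $p_{-i}^*$, an action converging to $p_i^*$ eventually beats all actions outside a fixed neighborhood of $p_i^*$.

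(b) Let $b_i$ maximize $\bar\pi_i(x)=\mathbb E\,\pi_i(x,P_{-i})$. Then $b\to p^*$. If $\mathbb E|P-b|=O(\alpha)$, then

$$\mathbb E|P-p^*|=O(\alpha),\qquad R(\mathbb EP-p^*)=\mathbb EP-b+o(\alpha).$$

*Proof.* Any weak limit of equilibria is an equilibrium of the limit game, so $P\to p^*$ weakly. Against rival strategies converging weakly to $p_{-i}^*$, firm $i$'s payoff converges uniformly to $\pi_i(\cdot,p_{-i}^*)$. This function is continuous and has the unique maximizer $p_i^*$. This proves (a), and likewise $b\to p^*$.

Put $u=\mathbb EP-p^*$. Both $|b-p^*|$ and $\mathbb E|P-p^*|$ are at most $|u|+O(\alpha)$. Linearizing $\mathbb E\,\partial_i\pi_i(b_i,P_{-i})=0$ at $p^*$ gives

$$b_i-p_i^*+\sum_{j\ne i}R_{ij}u_j=o(|u|+\alpha).$$

Equivalently, $Ru=\mathbb EP-b+o(|u|+\alpha)$. Since $R$ is invertible, $u=O(\alpha)$, and (b) follows. ■

## A2. Proof of Theorem 1: The Outer Bound

Let $\delta=\varepsilon^{1/3}$, let $P$ be an equilibrium, and let $U_i$ be firm $i$'s equilibrium profit. With $\bar\pi_i$ and $b_i$ as in Lemma 2, define

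$$g_i(x)=\frac{\bar\pi_i(x)-U_i}{x-c_i},\qquad \rho_i=\frac{\bar\pi_i(b_i)-U_i}{\mu_i}.$$

No price earns more than $U_i$. Hence

$$g_i(x)\le\mathbb E\big[D_i(x,P_{-i})-D_i^m(x,P_{-i})\big],$$

with equality at $x=P_i$ almost surely. Parts (c) and (b) of Lemma 1 now give

$$\int_{c_i}^{\bar p} g_i^+\le\varepsilon,\qquad \sum_i\mathbb E\,g_i(P_i)\ge0. \tag{A.1}$$

By Lemma 2, $\rho_i\to0$. On any interval that contains $b_i$ and shrinks to $p_i^*$, Taylor's theorem gives, uniformly,

$$g_i(x)=(1+o(1))\big[\rho_i-(k_i+o(1))(x-b_i)^2\big]. \tag{A.2}$$

For $\rho\ge0$ we have

$$\int(\rho-k_is^2)^+ds=\tfrac43\rho^{3/2}k_i^{-1/2}=(\rho/\gamma_i)^{3/2}. \tag{A.3}$$

Integrate (A.2) over $|x-b_i|\le(\rho_i^+/k_i)^{1/2}$. The first inequality in (A.1) yields $\rho_i^+\le(\gamma_i+o(1))\delta^2$.

Next evaluate (A.2) at $P_i$, whose support shrinks to $p_i^*$. The second inequality in (A.1) yields

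$$\sum_i\big[\rho_i^-+k_i\,\mathbb E(P_i-b_i)^2\big]\le(1+o(1))\sum_i\rho_i^+ . \tag{A.4}$$

The right side is at most $(\Gamma+o(1))\delta^2$, so Lemma 2(b) applies with $\alpha=\delta$. By Jensen's inequality, $z=(\mathbb EP-p^*)/\delta$ satisfies $\sum_ik_i(Rz)_i^2\le\Gamma+o(1)$. For later use, (A.4) also gives $|\rho_i|=O(\delta^2)$, so $U_i=\pi_i(p^*)+O(\delta)$.

At any prices, opacity lowers consumer surplus by at most $n\varepsilon$. Also $\nabla CS=-D$. Equilibrium consumer surplus is therefore

$$CS(p^*)-\delta\,d\cdot z+o(\delta). \tag{A.5}$$

By the Cauchy–Schwarz inequality, $\max_{z\in\mathcal E}d\cdot z=\Lambda$. This proves the outer bounds. ■

## A3. Proof of Theorem 1: Attainment

For a target $p^\circ$ near $p^*$, write $y=v-p^\circ$. By Assumption 2 there are $\eta,f_0>0$ such that $y$ has density at least $f_0$ on $[-3\eta,3\eta]^n$. By randomizing given $v$, a policy can select disjoint *groups* of customers with any prescribed densities on this cube whose sum is at most $f_0$.

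Call prices *nearby* if $|p-p^\circ|<\eta/2$. We take $\eta$ so small that nearby prices are interior and $\partial_i^2\pi_i\le-a_i/2$ there. A group is *captive* to firm $i$ if $y_j\in[-2\eta,-\eta]$ for all $j\ne i$. At nearby prices, its members buy from firm $i$ or not at all.

**Lemma 3.** There is $\kappa>0$ with the following property. Let each $h_i\ge0$ be $\kappa/2$-Lipschitz and vanish outside $(-\eta/2,\eta/2)$. Then a policy on captive groups of total density at most $f_0/2$ lowers each $D_i$ by exactly $h_i(p_i-p_i^\circ)$ at nearby prices. It has $\mathbb E\,m_i=\int h_i$ and $m_i\le\max h_i/\kappa$.

*Proof.* Take a group captive to firm $i$ with independent uniform coordinates, $y_i\in[-\eta,\eta]$, and mass $2\eta\kappa$. The map $\Phi(x)=x+h_i(x)/\kappa$ is an increasing bijection of $[-\eta,\eta]$. Set $m_i=y_i-\Phi^{-1}(y_i)$, which lies between $0$ and $\max h_i/\kappa$.

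At price $p_i^\circ+x$, a member buys if $y_i>\Phi(x)$. Demand thus falls by $\kappa(\Phi(x)-x)=h_i(x)$. Finally, $\mathbb E\,m_i=\kappa\int(\Phi(x)-x)\,dx=\int h_i$. ■

Fix $z$ in the interior of $\mathcal E$, and put $r=Rz$ and $p^\circ=p^*+\delta z$. Define

$$\chi=\frac1\Gamma\sum_ik_ir_i^2<1,\qquad \tau_i=k_ir_i^2-\chi\gamma_i .$$

Since $\sum_i\tau_i=0$, there are $\tau_{ij}\ge0$ with $\tau_i=\sum_{j\ne i}(\tau_{ij}-\tau_{ji})$.

*Step 1: transfer customers.* Let $w=\delta^{3/2}$. For each ordered pair $(i,j)$, select a group of mass $\tau_{ij}\delta^2$ in which the following are independent and uniform: $y_i$ on $[\eta,2\eta]$, the gap $Y=y_j-y_i$ on $[0,w]$, and each other coordinate on $[-2\eta,-\eta]$. Its density is $O(\delta^{1/2})$, so it is available. Give its members $m_j=2w$. This uses $O(\delta^{7/2})$ of average opacity.

At nearby prices $p^\circ+x$, the mass that switches from firm $j$ to firm $i$ is

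$$\tau_{ij}\delta^2\Pr\big(x_j-x_i<Y<x_j-x_i+2w\big).$$

Now let $x$ be a scalar, and let $T_i(x)$ be firm $i$'s net gain from all these groups at $p^\circ+x\mathbf 1_i$. Then $T_i(0)=\tau_i\delta^2$ and $T_i=O(\delta^2)$. Moreover, $T_i$ is $O(\delta^{1/2})$-Lipschitz and vanishes for $|x|>2w$.

*Step 2: remove profitable deviations.* Put $U_i=(p_i^\circ-c_i)\big(D_i(p^\circ)+\tau_i\delta^2\big)$. For $|x|<\eta/2$, define

$$G_i(x)=\frac{\pi_i(p^\circ+x\mathbf 1_i)-U_i}{p_i^\circ+x-c_i},\qquad h_i=(G_i+T_i)^+ .$$

Note that $h_i(0)=0$ and $\partial_i\pi_i(p^\circ)=-a_ir_i\delta+o(\delta)$. The numerator of $G_i$ is at most $C\delta^2+C\delta|x|-a_ix^2/4$. So $h_i$ is supported on $|x|\le C\delta$, where $G_i'=O(\delta)$. Hence $h_i$ is $O(\delta^{1/2})$-Lipschitz, and Lemma 3 applies.

After both steps, firm $i$'s demand at $p^\circ+x\mathbf 1_i$ is

$$\min\Big\{D_i(p^\circ+x\mathbf 1_i)+T_i(x),\ \frac{U_i}{p_i^\circ+x-c_i}\Big\},$$

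and the two terms agree at $x=0$. No nearby deviation is profitable. Lemma 2(a) excludes all other deviations, so $p^\circ$ is an equilibrium.

*Step 3: check the standard.* Uniformly for bounded $s$,

$$\delta^{-2}G_i(\delta s)\to-\tau_i-2k_ir_is-k_is^2=\chi\gamma_i-k_i(s+r_i)^2 .$$

The term $T_i$ changes $\int h_i$ by $O(\delta^2w)=o(\delta^3)$. By (A.3), firm $i$'s average opacity is $(\chi^{3/2}+o(1))\delta^3<\varepsilon$.

Thus $z\in Z(\varepsilon)$ for small $\varepsilon$. Compactness of $\mathcal E$ and Appendix A2 give part (a). Equation (A.5) then gives part (b). ■

## A4. Proofs of Theorem 2 and Proposition 2

**Lemma 4.** Let Assumptions 1 and 2 hold and fix a sufficiently short vector $z$. There is $K$ such that the following holds as $\alpha,\sigma\downarrow0$ with $\sigma\ge K\alpha$. Some policy has $\mathbb E\,m_i\le\alpha\sigma^2$ and $m_i=O(\alpha\sigma)$, changes nearby demand by $O(\alpha\sigma)$, and has a unique equilibrium, equal to $p^*+\alpha z+o(\alpha)$. Any firm with $(Jz)_i=0$ explains fully.

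*Proof.* Take $p^\circ=p^*$ and put $s_i=(Jz)_i/\mu_i$. If $s_i=0$, set $m_i=0$ and $h_i=0$. Otherwise choose a smooth probability density $\psi_i$ supported in $[-3,3]$ with $\psi_i'=s_i$ on $[-2,2]$. This is possible because $z$ is short.

Select a group captive to firm $i$ with independent coordinates and mass $\kappa_1\sigma$. Let $y_i$ have density $\sigma^{-1}\psi_i(\cdot/\sigma)$, and let the other coordinates have a fixed smooth density. The group is available if the constant $\kappa_1$ is small. Give its members $m_i=\ell=\alpha\sigma/\kappa_1$, so that $\mathbb E\,m_i=\alpha\sigma^2$. At nearby prices with $p_i=p_i^*+x$, firm $i$'s demand falls by

$$h_i(x)=\alpha\sigma\int_0^1\psi_i\Big(\frac{x+t\ell}{\sigma}\Big)dt .$$

Thus $h_i=O(\alpha\sigma)$, $h_i'=O(\alpha)$ and $|h_i''|\le C/K$. Also $h_i'=\alpha s_i$ on $|x|\le\sigma$.

Marginal profit under the policy is $F_i(p)=\partial_i\pi_i(p)-h_i-(p_i-c_i)h_i'$. Choose a small closed box $N$ centered at $p^*$, and take $K\ge|z|$ large. Then $\nabla F$ is so close to $J$ on $N$ that each profit is strictly concave in own price and $p\mapsto p-J^{-1}F(p)$ is a $\tfrac12$-contraction. This map moves $p^*$ by $O(\alpha)$, so it sends $N$ into itself. Hence $F$ has exactly one zero in $N$. Since $F(p^*+\alpha z)=o(\alpha)$, that zero is $p^*+\alpha z+o(\alpha)$.

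The zero is an equilibrium, by concavity and Lemma 2(a). Conversely, Lemma 2(a) places the support of every equilibrium in the interior of $N$. Strict concavity then makes it pure and a zero of $F$. ■

In the next two proofs, take $\sigma=K\alpha$ and $K^2\alpha^3=\varepsilon$.

*Proof of Theorem 2.* Let $z=-\zeta\mu$ with $\zeta>0$ small. Prices fall by $\Theta(\alpha)$ and $m_i=O(\alpha^2)$. So $p_i+m_i<p_i^*$ for every product and customer. This proves the first two claims.

At nearby prices, the policy changes total welfare by $O(\alpha^2)$. The function $CS+\sum_i\pi_i$ has $j$th partial derivative $\sum_i\mu_i\partial_jD_i$ at $p^*$. Since $\nabla CS=-D$, welfare changes by

$$\zeta\alpha\,\mu^\top\nabla^2CS(p^*)\,\mu+o(\alpha).$$

The Hessian is positive definite. Indeed, the uniform captive groups of Lemma 3 contribute $\frac\kappa2\sum_i(\eta-p_i+p_i^*)^2$ to $CS$, and the surplus of the remaining customers is convex in $p$. ■

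*Proof of Proposition 2.* First note that

$$\partial_lD_j(p^*)>0\qquad\text{for }l\ne j. \tag{A.6}$$

Every customer's demand for product $j$ is nondecreasing in $p_l$. A group with $(y_j,y_l)$ uniform on $[\eta,2\eta]^2$ and other coordinates in $[-2\eta,-\eta]$ contributes a positive slope.

Take $z=\zeta R^{-1}\mathbf 1_i$ with $\zeta>0$ small. Its entries are positive and $Jz=-\zeta a_i\mathbf 1_i$, so only firm $i$ withholds explanations. Firm $j$'s profit changes by $\alpha\mu_j\sum_{l\ne j}\partial_lD_j\,z_l+o(\alpha)$, which is positive. Consumer surplus changes by $-\alpha\,d\cdot z+o(\alpha)$, which is negative. ■

## A5. Proof of Theorem 3

**(a)** Use Step 2 of Appendix A3 with $z=R^{-1}\mathbf 1$, no transfers ($\tau_i=0$ and $T_i=0$), and a fixed small $\delta$. That step does not require $z\in\mathcal E$. It makes $p^\circ>p^*$ an equilibrium.

Since $\partial_i\pi_i(p^\circ)<0$, concavity gives $h_i(x)=0$ for $x\ge0$. The map $\Phi$ of Lemma 3 therefore fixes $[0,\eta]$. Only captive customers with $y_i<0$ face any opacity, and they buy nothing.

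**(b)** Lemma 1(a) with $s=\varepsilon$ shows that the price $b_i$ earns at least $\bar\pi_i(b_i)-C\varepsilon$. Hence $\rho_i^+=O(\varepsilon)$. By (A.4) and Lemma 2(b), prices, profits and consumer surplus change by $O(\varepsilon^{1/2})$.

For the lower bound, apply Lemma 4 with $d\cdot z\ne0$, $\sigma=K\alpha$, and $\alpha$ a small multiple of $\varepsilon^{1/2}$.

**(c)** Take $\nu\le1$. Continuity of conditional demand excludes ties, so $D^m(p)=\mathbb E\,D(p+m\mid S)$. A function from $\mathbb R$ to $[0,1]$ with second derivative bounded by $\nu^{-2}$ has first derivative bounded by $2/\nu$. Therefore

$$|D_i^m-D_i|+|\partial_iD_i^m-\partial_iD_i|\le C\varepsilon/\nu^2 .$$

Equilibrium prices satisfy their first-order conditions, so $|\bar\pi_i'(P_i)|\le C\varepsilon/\nu^2$. Local strong concavity gives $|P_i-b_i|\le C\varepsilon/\nu^2$. Lemma 2(b) bounds the exposure by $O(\varepsilon/\nu^2)$, and Theorem 1 bounds it by $O(\varepsilon^{1/3})$.

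For the lower bound, apply Lemma 4 with $d\cdot z\ne0$ and

$$\sigma=L\max\{\nu,\varepsilon^{1/3}\},\qquad \alpha=\varepsilon/\sigma^2=L^{-2}\min\{\varepsilon/\nu^2,\varepsilon^{1/3}\}.$$

Here $L$ is a large constant, so $\sigma/\alpha\ge L^3\ge K$. It remains to check that the policy is $\nu$-coarse. Let $S$ record the customer's group, if any.

The demand of a group with smooth probability density $f$ is the integral of a translate of $f$ over a fixed set. Its second derivatives are thus bounded by the $L^1$ norms of those of $f$. These are at most $C\sigma^{-2}\le\nu^{-2}$ for large $L$. The demand of the remaining customers is obtained from $D$ by subtracting groups of mass $O(\sigma)$ and renormalizing. Its second derivatives are at most $C+C\sigma\nu^{-2}\le\nu^{-2}$ for small $\varepsilon$ and $\nu$.

**(d)** Take $S=m$. Then $D(\cdot\mid S)=D$, and the upper bound in (c) applies with a fixed $\nu$. ■

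## A6. Proof of Theorem 4

Let $\delta=\varepsilon^{1/3}$ under the average standard and $\delta=\varepsilon^{1/2}$ under the individual one. The quantities $p^*,J,R,a,\mu$ refer to $q^*$, where Assumption 2 holds because the density is positive.

**(a)** By Lemma 1(a), $D^m\to D$ uniformly in $(p,q)$. Along any convergent sequence of qualities, weak limits of price equilibria are full-explanation equilibria, and these are unique. By compactness, the quality-stage payoffs converge uniformly to the $\Pi_i$, whichever price equilibria are selected.

Lemma 2 therefore applies to the quality game. Both the support of $Q$ and the maximizers $b_i$ of $\bar\Pi_i=\mathbb E\,\Pi_i(\cdot,Q_{-i})$ approach $q^*$.

Along any sequence $q\to q^*$, Appendices A2 and A5(b) apply with $p^*(q)$ as the center of the expansions, because all derivatives involved converge to their values at $q^*$. So mean prices, profits and consumer surplus in these subgames are within $O(\delta)$ of their full-explanation values.

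Hence $\bar\Pi_i(Q_i)\ge\bar\Pi_i(b_i)-O(\delta)$ almost surely. Local strong concavity gives $|Q_i-b_i|=O(\sqrt\delta)$, and Lemma 2(b) gives $\mathbb E|Q-q^*|=O(\sqrt\delta)$. The bound on consumer surplus follows because $CS(p^*(q),q)$ is $C^1$ near $q^*$.

**(b)** Let $\alpha\downarrow0$ and $\sigma=K\alpha$, and suppose $|q^\circ-q^*|\le\zeta\sqrt\alpha$. We will take $K$ large and $\zeta\in(0,1]$ small. Put $p^\circ=p^*(q^\circ)+\alpha R^{-1}\mathbf 1$, so that $\partial_i\pi_i(p^\circ,q^\circ)=-a_i\alpha+o(\alpha)$. Here $\partial_i$ is the derivative in $p_i$.

*Step 1: the policy.* Define

$$\varphi(u)=(1-|u|)^+-(1-|u+2|)^+,\qquad \psi(u)=-\int_{-\infty}^u\varphi .$$

Then $\psi\ge0$ has compact support, $\varphi(0)=1$, and $\varphi(u)\le1-\min\{|u|,1\}$. Let $h_i(x)=\alpha_i\sigma\psi(x/\sigma)$, with $\alpha_i$ chosen below.

For each $i$, select a group in which the following are independent and uniform: $\theta$ on $[0,1]$, $y_i=V_i+\theta q_i^\circ-p_i^\circ$ on $[-\eta,\eta]$, and each other $V_j$ on $[-\bar q-1,-\bar q]$. Its members never buy from a rival. Apply the map of Lemma 3 to $y_i$, with $\kappa$ small enough that the groups are available. At every $(p,q)$, firm $i$'s demand falls by

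$$H_i=\int_0^1h_i(X_i)\,d\theta,\qquad X_i=p_i-p_i^\circ-\theta(q_i-q_i^\circ).$$

Its marginal profit becomes $\partial_i\pi_i+\omega_i$, where

$$\omega_i=\alpha_i\int_0^1\big[(p_i-c_i)\varphi(X_i/\sigma)-\sigma\psi(X_i/\sigma)\big]d\theta .$$

Choose $\alpha_i$ so that marginal profit vanishes at $(p^\circ,q^\circ)$. Then $\alpha_i=(a_i/\mu_i+o(1))\alpha>0$, so $\mathbb E\,m_i=O(\alpha^3)$ and $m_i=O(\alpha^2)$. The policy meets the standard when $\alpha$ is a small multiple of $\delta$.

*Step 2: prices.* The function $\omega$ is $O(\alpha)$ and is $O(1/K)$-Lipschitz in $(p,q)$. For large $K$, the contraction argument of Lemma 4 works for all $q$ in a small fixed neighborhood $N'$ of $q^*$. It gives a pure price equilibrium $p(q)$ with $p(q^\circ)=p^\circ$ and $|p(q)-p^\circ|\le C|q-q^\circ|$.

Outside $N'$, take any measurable selection of price equilibria. One exists because payoffs are jointly continuous and price sets are compact.

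*Step 3: qualities.* Let $\hat p(q,\omega)$ be the local $C^2$ solution of the equations $\partial_i\pi_i(p,q)+\omega_i=0$, with $\omega$ treated as a parameter. Put

$$W_i(q,\omega)=\pi_i(\hat p(q,\omega),q)-C_i(q_i),$$

so that $W_i(q,0)=\Pi_i(q)$. At $(q^*,0)$, the matrix $\partial\hat p/\partial\omega=R^{-1}\mathrm{diag}(1/a_j)$ has positive entries. By (A.6), $\partial W_i/\partial\omega_j>0$ there for all $i,j$. After shrinking $N'$, we have

$$c\le\partial W_i/\partial\omega_j\le C,\qquad \partial^2W_i/\partial q_i^2\le-c \tag{A.7}$$

for $q\in N'$ and small $\omega$. Firm $i$'s payoff is $W_i(q,\omega)-(p_i-c_i)H_i$, evaluated at $p=p(q)$.

Let firm $i$ change its quality by $\Delta$, staying within $N'$, and write $\omega^\circ$ for the value of $\omega$ at the target. Every $X_j$ is $O(|\Delta|)$. The bound on $\varphi$ and the fact that $|\psi'|\le1$ give

$$\omega_j-\omega_j^\circ\le C\alpha|\Delta|-c\alpha\int_0^1\min\{|X_j|/\sigma,1\}\,d\theta .$$

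For $j=i$, at least half of the values of $\theta$ have $|X_i|\ge|\Delta|/4$. That integral is therefore at least $\frac18\min\{|\Delta|/\sigma,1\}$.

The term $(p_i-c_i)H_i$ changes by $O(\alpha|\Delta|)$. Also, $|\partial W_i/\partial q_i|\le C(\zeta\sqrt\alpha+\alpha)$ at $(q^\circ,\omega^\circ)$. Combining these bounds with (A.7), the gain from the deviation is at most

$$C(\zeta\sqrt\alpha+\alpha)|\Delta|-c\Delta^2-c\alpha\min\{|\Delta|/\sigma,1\},$$

where the constants do not depend on $\zeta$. There are two cases.

- If $|\Delta|\le\sigma$, the last term equals $-c|\Delta|/K$ and outweighs the first for small $\alpha$.
- If $|\Delta|>\sigma$, the first two terms sum to at most $C^2(\zeta\sqrt\alpha+\alpha)^2/4c$. This is below $c\alpha$ for small $\zeta$ and $\alpha$.

Deviations outside $N'$ are unprofitable by Lemma 2(a), applied to the quality game as in part (a). So $q^\circ$ is chosen in a subgame perfect equilibrium. Consumer surplus there is $CS(p^*(q^\circ),q^\circ)+O(\alpha)$, which gives the last claim. ■

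## A7. Proof of Proposition 1

Let $p_i=\lambda s_i$, so that $p_1+p_2=\lambda$ and $p_1-p_2=s_2$. Suppose that the net value difference $(v_1-m_1)-(v_2-m_2)$ has a continuous distribution function $G$ with $G(s_2)=s_2$. Firm $i$ then earns $\lambda s_i^2$. No deviation is profitable if

$$G(u)\ge L(u):=1-\frac{\lambda s_1^2}{u+p_2}\quad(u>-p_2),\qquad G(u)\le U(u):=\frac{\lambda s_2^2}{p_1-u}\quad(u<p_1).$$

By the Cauchy–Schwarz inequality, $L\le U$ wherever both are defined. Also $L(s_2)=U(s_2)=s_2$. So all conditions hold if we start from the uniform distribution function, raise it to $L$ where it is below $L$, and lower it to $U$ where it is above $U$. Explicitly,

$$G(u)=u+h_1(u+p_2)-h_2(p_1-u)\quad\text{on }[0,1],$$

where $h_i(x)=(x-\lambda s_i)(s_i-x)/x$ for $x$ between $\lambda s_i$ and $s_i$, and $h_i=0$ elsewhere. The two corrections lie on opposite sides of $s_2$, inside $[0,1]$. Since $L$ and $U$ are increasing, $G$ is an increasing bijection of $[0,1]$.

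For a customer with $\theta=v_1-v_2$, set $m_1=(\theta-G^{-1}(\theta))^+$ and $m_2=(G^{-1}(\theta)-\theta)^+$. Her net value difference is $G^{-1}(\theta)$, which has distribution $G$. As in Lemma 3, $\mathbb E\,m_i=\int h_i$ and $m_i\le\max h_i$. Evaluating the integral and the maximum gives the stated formulas. ■
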